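# Random Exchange Algorithms for M-convex Function Minimization with Application to the Resource Allocation Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We analyze two descent algorithms that choose their exchange directions uniformly at random. The effective domain is bounded, with dimension $n$ and diameter $L$, and a point of it is given.

The first algorithm performs an exact line search in each chosen direction and uses no scaling. Suppose that the objective is a real-valued separable convex function plus an integer-valued M-convex function with slopes at most $G$. Then a minimizer is reached after $\mathrm{O}(n^2\log(nL(G+1)))$ exchanges in expectation. For resource allocation under submodular constraints the bound is $\mathrm{O}(n^2\log(nL))$, which is tight for this algorithm when $L\ge n$.

The second algorithm uses a halving step size and applies to every semistrictly quasi M-convex function. With high probability it gets within distance $\mathrm{O}(n^3+n^2\log\log L)$ of a minimizer. It uses a number of comparisons polynomial in $n$ and $\log L$, whatever the function values, and a short greedy stage then gives an exact minimizer. The proof rests on a flow version of the minimizer cut property: the displacement to a nearest minimizer is a feasible flow when the step lengths of the pairwise line searches are taken as capacities.

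**Keywords:** discrete optimization, M-convex function, local search, randomized algorithm, resource allocation.

## 1 Introduction

A simple way to improve an allocation is to let two participants transfer as much of the resource as is profitable, and to repeat this with other pairs. For the M-convex functions of Murota [9, 10], this process can stop only at a global minimizer. We study how long it takes when the pairs meet at random.

Let $V$ be a finite set, let $\chi_v$ be the unit vector of $v\in V$, and write $e_{uv}=\chi_v-\chi_u$. For $f:\mathbf Z^V\to\mathbf R\cup\{+\infty\}$, let $\operatorname{dom}f$ be the set on which $f$ is finite. We call $f$ *M-convex* if this set is nonempty and the following holds.

**(M-EXC)** If $x,y\in\operatorname{dom}f$ and $x(u)>y(u)$, then some $v$ with $x(v)<y(v)$ satisfies
$$f(x)+f(y)\ge f(x+e_{uv})+f(y-e_{uv}).$$

Put
$$n=|V|,\qquad N=\binom n2,\qquad L=\max\{\|x-y\|_\infty\mid x,y\in\operatorname{dom}f\}.$$

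Shioura [16] proved the minimizer cut property and derived a polynomial-time algorithm from it. Moriguchi–Murota–Shioura [7] introduced scaling through a proximity theorem. Tamura [18] and Shioura [17] then obtained $\mathrm{O}(n^3\log(L/n))$ bounds for all M-convex functions. The algorithms of [17] combine a greedy choice of the exchange partner, a vector of lower bounds on a minimizer, and scaling. The greedy choice is essential to their analysis, because the cut property says nothing about an exchange that is merely improving.

Less is known about descent without these devices. Oki–Shioura [15] accelerate steepest descent by continuing a step while its slope is unchanged. Continuing to the minimum on the line does not give a polynomial algorithm either (Example 2.3). Geometric convergence is known in related settings: Graver augmentation for separable convex objectives [5], randomized local search for minimum spanning trees [14], and random pairwise descent for smooth strongly convex functions [13]. These analyses use separability, linearity or smoothness, none of which is available here.

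We show that random directions lead to polynomial bounds. There are three main results.

1. **Exact line search, without scaling** (Theorem 3.3). Let $f=g+h$, where $h$ is real-valued and separable convex, and $g$ is an integer-valued M-convex function that changes by at most $G$ under a feasible unit exchange. Random exchanges with exact line search reach a minimizer in $\mathrm{O}(n^2\log(nL(G+1)))$ expected iterations. The bound does not depend on $h$.
2. **A flow version of the minimizer cut property** (Theorem 4.1). For every semistrictly quasi M-convex function, the step lengths of the line searches at $x$ are the capacities of a network in which the displacement from $x$ to a nearest minimizer can be routed.
3. **A bound independent of the function values** (Theorem 4.4). For the same class, a random improving step of size $\alpha$ reduces the expected Euclidean distance to the set of minimizers whenever that distance exceeds $n^3\alpha$. The scaling phases therefore need neither the greedy choice nor the lower bounds. These are used only in a final stage, inside a region of radius $\mathrm{O}(n^3+n^2\log\log L)$ for constant failure probability.

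A variant of the first algorithm uses $\mathrm{O}(\log\log L)$ evaluations per iteration. For the functions in item 1 with $L\ge n^2$ and $G\le L^{\mathrm O(1)}$, its expected total is $\mathrm{O}(n^2\log L\log\log L)$, against $\mathrm{O}(n^3\log L)$ in [17, 18]. The second algorithm is slower than those of [17, 18]. Its interest is that each random step uses only comparisons on a single line.

Section 2 collects facts on line searches. Sections 3 and 4 treat the two algorithms, and Section 5 treats resource allocation.

## 2 Line Search along Exchange Directions

We assume that $\operatorname{dom}f$ is bounded, that $n\ge2$ and $L\ge1$, and that a point $x_0\in\operatorname{dom}f$ and an evaluation oracle are given. We write $x(T)=\sum_{w\in T}x(w)$. Logarithms inside $\mathrm O(\cdot)$ are taken to be at least one.

Following Murota–Shioura [12], a function with nonempty effective domain is *semistrictly quasi M-convex* if it has the following property, which is implied by (M-EXC).

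**(SSQM)** If $x,y\in\operatorname{dom}f$ and $x(u)>y(u)$, then for some $v$ with $x(v)<y(v)$, either one of the two numbers $f(x+e_{uv})-f(x)$ and $f(y-e_{uv})-f(y)$ is negative, or both are zero.

In either axiom we speak of *exchanging $x$ and $y$ at $u$*, and call $v$ the *partner*.

For $x\in\operatorname{dom}f$ and $u\neq v$, the *step length* $t(x;u,v)$ is the largest integer $k\ge0$ with
$$f(x)>f(x+e_{uv})>\dots>f(x+ke_{uv}).$$

**Proposition 2.1.** *Let $f$ satisfy* (SSQM), *and let $x\in\operatorname{dom}f$.*

(i) *$y(V)=x(V)$ for all $y\in\operatorname{dom}f$.*

(ii) *For $k\ge1$, we have $t(x;u,v)\ge k$ if and only if $f(x+ke_{uv})<f(x+(k-1)e_{uv})$.*

(iii) *At most one of $t(x;u,v)$ and $t(x;v,u)$ is positive.*

*Proof.* (i): An exchange moves at least one of two distinct points closer to the other, inside $\operatorname{dom}f$ and without changing its sum. Use induction on $\|x-y\|_1$.

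(ii): Necessity is clear. Suppose that the inequality holds and $t=t(x;u,v)<k$. Exchange $x+te_{uv}$ and $x+ke_{uv}$ at $u$. The partner must be $v$. The first value does not decrease and the second increases, contradicting (SSQM).

(iii): Otherwise, exchanging $x-e_{uv}$ and $x+e_{uv}$ at $u$ increases both values. □

By (ii), the point $x+t(x;u,v)e_{uv}$ minimizes $f$ on the half-line from $x$, and binary search finds it with $\mathrm O(\log L)$ evaluations. We also use the following known result.

**Proposition 2.2** ([17, Sections 2 and 6]). *Let $f$ satisfy* (SSQM), *let $x\in\operatorname{dom}f$, and let $l\le x$ be integral. Started from $x$ and $l$, Algorithm* Greedy *minimizes $f$ over $\{z\mid z\ge l\}$ with $\mathrm O(n(x(V)-l(V)))$ comparisons of function values.*

The next example shows that the order of the line searches matters. Both functions in it are laminar convex and hence M-convex [10].

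**Example 2.3.** (a) *Steepest directions.* Let $f(x)=2x(1)+2x(3)+s^2$, where $s=x(1)+x(2)$, on the set
$$\{x\in\mathbf Z^4\mid x(V)=0,\ \ |s|\le1,\ \ 0\le x(1),x(3)\le 2m\}.$$
Start at $(2m,1-2m,2m,-1-2m)$. The unique steepest direction alternates between $e_{14}$ and $e_{32}$, and its step length is always two. Steepest descent with exact line search thus takes $2m=L-2$ iterations.

(b) *Arbitrary improving directions.* Put $z_k=x(1)+\dots+x(k)$, and let $f(x)=\sum_{k<n}2^k|z_k|$ subject to $z_n=0$ and $|z_k|\le1$. Suppose that $z_1=\dots=z_j=\sigma\in\{\pm1\}$. We can clear these values in three stages:

- Clear the first $j-1$ values recursively.
- Do a line search along $\sigma e_{1,j+1}$, which makes $z_j=0$ and $z_1=\dots=z_{j-1}=-\sigma$.
- Clear the first $j-1$ values again.

This gives $2^{n-1}-1$ improving exact line searches, although $L\le4$.

## 3 The First Random Exchange Algorithm

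The first algorithm keeps only the current point.

**Algorithm Exchange1**

Step 0: Set $x:=x_0$.

Step 1: Draw one of the $N$ pairs $\{u,v\}$ uniformly at random.

Step 2: Set $x:=x+(t(x;u,v)-t(x;v,u))e_{uv}$. Return to Step 1. □

Once $x$ is a minimizer it no longer changes. To stop, we test all unit exchanges after every $N$ iterations, at an amortized cost of $\mathrm O(1)$ evaluations per iteration.

In the *rounded variant*, a positive step length is replaced by the largest power of two not exceeding it. By Proposition 2.1 (ii), binary search on the exponent finds this number with $\mathrm O(\log\log L)$ evaluations.

The analysis uses the fact that the gains of the separate line searches add up to at least the optimality gap. This is a long-step counterpart of the bound in [10, Proposition 6.25], and is related to the multiple exchange property [11]. We prove it directly.

**Theorem 3.1.** *If $f$ is M-convex and $x\in\operatorname{dom}f$, then*
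$$\sum_{u\ne v}\bigl\{f(x)-f(x+t(x;u,v)e_{uv})\bigr\}\ \ge\ f(x)-\min f. \tag{3.1}$$

*Proof.* Let $F(d)=f(x+d)-f(x)$. This function is M-convex, and $d(V)=0$ wherever it is finite. Define
$$\mu_v(k)=\min\{F(d)\mid d(v)=k,\ d(w)\le0\ (w\ne v)\},$$
so that $\mu_v(0)=0$.

*Claim 1.* If $F(d)$ is finite, then $F(d)\ge\sum_{v:\,d(v)>0}\mu_v(d(v))$.

Let $1\le j\le k=d(v)$, and suppose that $\mu_v(j-1)$ is finite and attained by $b$. Exchange $d$ and $b$ at $v$. The partner $u$ has $d(u)<b(u)\le0$, and
$$F(d)+\mu_v(j-1)\ge F(d-e_{uv})+F(b+e_{uv})\ge F(d-e_{uv})+\mu_v(j).$$
By induction on $j$, all of $\mu_v(1),\dots,\mu_v(k)$ are finite. For $j=k$ we get
$$F(d)\ge F(d-e_{uv})+\mu_v(k)-\mu_v(k-1).$$
Passing from $d$ to $d-e_{uv}$ lowers the positive part of $d$ by exactly $\chi_v$. Repeat until $d=0$ and add the inequalities. This proves Claim 1.

*Claim 2.* If $F(d)$ is finite and $d(u)\le0$ for all $u\ne v$, then $F(d)\ge\sum_{u\ne v}F(|d(u)|e_{uv})$.

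Let $1\le j\le k=-d(u)$, and suppose that $F((j-1)e_{uv})$ is finite. Exchange $(j-1)e_{uv}$ and $d$ at $u$. The only possible partner is $v$, so
$$F((j-1)e_{uv})+F(d)\ge F(je_{uv})+F(d-e_{uv}).$$
Again induction gives finiteness. Using the case $j=k$ repeatedly until $d=0$ proves Claim 2.

Apply Claim 1 to $d=y-x$ for a minimizer $y$, and Claim 2 to the vectors attaining the values $\mu_v(d(v))$. We obtain integers $k_{uv}\ge0$ with
$$\min f-f(x)\ge\sum_{u\ne v}F(k_{uv}e_{uv})\ge\sum_{u\ne v}F(t(x;u,v)e_{uv}).\qquad\square$$

**Lemma 3.2.** *Let $f$ be an integer-valued M-convex function with $f(x_0)-\min f\le\Gamma$, where $\Gamma\ge1$. Then* Exchange1 *reaches a minimizer within $N(2+\ln\Gamma)$ iterations in expectation. For the rounded variant, twice this bound holds.*

*Proof.* By (3.1) and Proposition 2.1 (iii), an iteration multiplies the expected gap by at most $1-1/N$. A nonzero gap is at least one. Hence the probability of not being at a minimizer after $k$ iterations is at most $\min\{1,\Gamma(1-1/N)^k\}$. The sum over $k\ge0$ is at most $\lceil N\ln\Gamma\rceil+N$.

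The function $f$ is convex on each exchange line, so a rounded step achieves at least half of the gain. The same argument then applies with $2N$ in place of $N$. □

The trajectory depends only on the signs of the differences $f(x+e_{uv})-f(x)$. By (3.1), so does the set of minimizers. We may therefore apply Lemma 3.2 to any integer-valued M-convex function with the same domain and the same signs. This is in the spirit of the weight reduction of Frank–Tardos [1], but the replacement is needed only in the proof.

**Theorem 3.3.** *Let $f(x)=g(x)+\sum_{w\in V}h_w(x(w))$, where each $h_w:\mathbf Z\to\mathbf R$ is convex and $g$ is integer-valued and M-convex. Let $G\ge0$ be an integer such that $|g(x+e_{uv})-g(x)|\le G$ whenever both values are finite. Then* Exchange1 *reaches a minimizer of $f$ within*
$$N\bigl(2+3\ln(nL)+\ln(G+1)\bigr)$$
*iterations in expectation. For the rounded variant, twice this bound holds.*

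*Proof.* Consider the numbers $c_w(j)=h_w(j+1)-h_w(j)$ for which $j$ and $j+1$ lie in the range of coordinate $w$ over $\operatorname{dom}f$. There are at most $M=nL$ of them. A feasible unit exchange changes $f$ by
$$k+c-\tilde c, \tag{3.2}$$
where $c,\tilde c$ are two of these numbers and $k$ is an integer with $|k|\le G$. We modify the numbers without changing the sign of any expression of the form (3.2).

Sort the numbers. While two consecutive ones differ by more than $G+1$, subtract one from all numbers above that gap. The gap remains larger than $G$, so no sign changes. After this and a common translation, all the numbers lie in $[0,M(G+1)]$.

Next replace each $c$ by $c'=M\lfloor c\rfloor+\operatorname{rank}(c)$. Here $\operatorname{rank}(c)\in\{0,\dots,M-1\}$ is the position of the fractional part of $c$ among the distinct fractional parts. The sign of (3.2) is decided first by the integer $k+\lfloor c\rfloor-\lfloor\tilde c\rfloor$ and, if that is zero, by the fractional parts. It therefore equals the sign of $Mk+c'-\tilde c'$.

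Taking $k=0$ shows that $c'_w(j)$ is nondecreasing in $j$. Thus these integers are the increments of integer-valued convex functions $h'_w$. The function $f'=Mg+\sum_wh'_w$ is M-convex and has the same exchange signs as $f$.

A feasible unit exchange changes $f'$ by at most $2M^2(G+1)$. By (M-EXC), any two points of the domain are joined by at most $M/2$ such exchanges. So Lemma 3.2 applies to $f'$ with $\Gamma=M^3(G+1)$. □

## 4 The Second Random Exchange Algorithm

For an arbitrary real-valued function, a geometric decrease of the gap need not give useful progress in $x$. In this section we measure progress by
$$D(x)=\min\{\|x-y\|_2\mid y\in\arg\min f\}.$$
A minimizer attaining $D(x)$ is said to be *nearest* to $x$.

It is classical that the difference of two points of a base polyhedron can be routed within the exchange capacities at one of them (see [2]). The next theorem shows that, when the target is a nearest minimizer, the strictly improving parts of those capacities suffice.

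**Theorem 4.1** (minimizer flow property). *Let $f$ satisfy* (SSQM), *and let $x\in\operatorname{dom}f$. There is a minimizer $y$ nearest to $x$ such that*
$$y(T)-x(T)\le\sum_{u\in V\setminus T}\ \sum_{v\in T}t(x;u,v)\qquad(T\subseteq V). \tag{4.1}$$
*Consequently, there are integers $\varphi_{uv}$ with*
$$y-x=\sum_{u\ne v}\varphi_{uv}e_{uv},\qquad 0\le\varphi_{uv}\le t(x;u,v). \tag{4.2}$$

*Proof.* We first remove ties. Choose a linear function $\ell$ that is injective on $\operatorname{dom}f$, and add to $f$ the separable convex function
$$q(z)=\eta\|z-x\|_2^2+\eta^2\ell(z).$$
For small $\eta>0$, the sum orders $\operatorname{dom}f$ lexicographically by $(f(z),\|z-x\|_2,\ell(z))$. Hence it is injective on its domain, its minimizer is a minimizer of $f$ nearest to $x$, and its step lengths at $x$ are those of $f$.

The sum also satisfies (SSQM). A strict decrease of $f$ is preserved. If an exchange leaves both values of $f$ unchanged, then the total of the two values of $q$ does not increase. So one value of $f+q$ does not increase, and by injectivity it decreases.

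We may thus assume that $f$ is injective on its domain. For a box $Q$ containing $x$, let $m(Q)$ be the unique minimizer of $f$ on $Q$. By (SSQM):

$(\ast)$ *If $a=m(Q)$, $b=m(Q')$ and $a(w)>b(w)$, then some $w'$ with $a(w')<b(w')$ has $a+e_{ww'}\notin Q$ or $b-e_{ww'}\notin Q'$.*

Fix $T$ and put $U=V\setminus T$. For $u\in U$ and $v\in T$, define
$$\begin{aligned}
Q_1&=\{z\mid z\le x\text{ on }U\}, & Q_2&=\{z\in Q_1\mid z\ge x\text{ on }T\},\\
Q_v&=\{z\in Q_2\mid z=x\text{ on }T\setminus\{v\}\}, & Q_{uv}&=\{z\in Q_v\mid z=x\text{ on }U\setminus\{u\}\}.
\end{aligned}$$
Let $y_1,y_2,y_v,y_{uv}$ be the corresponding minimizers, and let $y=m(\mathbf Z^V)$. Proposition 2.1 gives $y_{uv}=x+t(x;u,v)e_{uv}$.

We prove four inequalities. In each case we suppose the opposite strict inequality and check that every possible $w'$ leaves both points in their boxes, contradicting $(\ast)$.

(a) *$y(v)\le y_1(v)$ for $v\in T$.* The point $y$ is unconstrained. The point $y_1$ gains a unit at $v\in T$ and loses one elsewhere, so it stays in $Q_1$.

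(b) *$y_2(u)\le y_1(u)$ for $u\in U$.* The point $y_2$ loses a unit at $u$ and gains one at $w'$. If $w'\in U$, then $y_2(w')<y_1(w')\le x(w')$, so in all cases it stays in $Q_2$. The point $y_1$ stays in $Q_1$ because $y_1(u)<y_2(u)\le x(u)$.

(c) *$y_2(v)\le y_v(v)$ for $v\in T$.* We have $y_2\ge x=y_v$ on $T\setminus\{v\}$, so $w'\in U$. The inequalities $y_2(v)>y_v(v)\ge x(v)$ and $y_2(w')<y_v(w')\le x(w')$ keep both points in their boxes.

(d) *$y_{uv}(u)\le y_v(u)$ for $u\in U$ and $v\in T$.* We have $y_{uv}=x\ge y_v$ outside $\{u,v\}$, so $w'=v$. The inequalities $y_v(u)<y_{uv}(u)\le x(u)$ and $y_v(v)>y_{uv}(v)\ge x(v)$ keep both points in their boxes.

All these points have the same coordinate sum. Hence (a) and (b) give $y(T)\le y_1(T)\le y_2(T)$. Then (c) and (d) give
$$y_2(T)-x(T)\le\sum_{v\in T}\{y_v(v)-x(v)\}=\sum_{v\in T}\sum_{u\in U}\{x(u)-y_v(u)\}\le\sum_{v\in T}\sum_{u\in U}t(x;u,v).$$
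This proves (4.1).

By Gale's theorem [3], an integral demand vector with sum zero is met by an integral flow within given integral capacities if the demand of every set is at most the capacity entering it. This gives (4.2). □

In particular, suppose that all step lengths into $T$ are less than $\alpha$. Then
$$y(T)\le x(T)+|T|(n-|T|)(\alpha-1).$$
For $|T|\in\{1,n-1\}$, this yields the proximity bound of [7, 12].

We need one more property of step lengths.

**Lemma 4.2.** *If $f$ satisfies* (SSQM), *$x\in\operatorname{dom}f$, and $u,v,w$ are distinct, then*
$$t(x;u,w)\ge\min\{t(x;u,v),\,t(x;v,w)\}.$$

*Proof.* Suppose that $k=t(x;u,w)$ is smaller than the minimum. Put
$$z=x+ke_{uw},\qquad a=x+(k+1)e_{uv},\qquad b=x+(k+1)e_{vw}.$$
Since $z-a=\chi_u+k\chi_w-(k+1)\chi_v$, exchanging $z$ and $a$ at $u$ has partner $v$. We have $f(a-e_{uv})>f(a)$, so $z'=z+e_{uv}$ satisfies $f(z')<f(z)$.

Since $b-z'=\chi_w+(k+1)\chi_u-(k+2)\chi_v$, exchanging $b$ and $z'$ at $w$ also has partner $v$. We have $f(b-e_{vw})>f(b)$, so $f(z'+e_{vw})<f(z')$.

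Thus $f(z+e_{uw})<f(z)$, contradicting the definition of $k$. □

For a positive integer $\alpha$, a *random $\alpha$-step* draws a pair uniformly at random. If one of its orderings $(u,v)$ satisfies
$$f(x+\alpha e_{uv})<f(x+(\alpha-1)e_{uv}), \tag{4.3}$$
the step moves to $x+\alpha e_{uv}$. Otherwise it stays at $x$. By Proposition 2.1, condition (4.3) means $t(x;u,v)\ge\alpha$, and at most one ordering satisfies it.

An individual step can move away from the minimizers. The next lemma shows that, far from them, the average step moves closer.

**Lemma 4.3.** *Let $f$ satisfy* (SSQM), *and let $x'$ result from a random $\alpha$-step at $x\in\operatorname{dom}f$. Then*
$$\mathbf E[D(x')^2]\le D(x)^2-\frac{2\alpha}{N}\bigl(D(x)-n^3\alpha\bigr).$$

*Proof.* By Proposition 2.1 (iii) and Lemma 4.2, the set $A=\{(u,v)\mid t(x;u,v)\ge\alpha\}$ is a strict partial order. Let $r(u)$ be the out-degree of $u$ in $A$ minus its in-degree.

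If $(u,v)\in A$, then $u$ has more successors and fewer predecessors than $v$, so $r(u)-r(v)\ge2$. For every other pair, $r(u)-r(v)\ge2-2n$.

Take $y$ and $\varphi$ from Theorem 4.1, and put $d=x-y$. At most $N$ of the numbers $\varphi_{uv}$ are positive, and $\varphi_{uv}\le\alpha-1$ outside $A$. Therefore
$$\begin{aligned}
\sum_{(u,v)\in A}\{d(u)-d(v)\}=\langle r,d\rangle&=\sum_{u\ne v}\varphi_{uv}\{r(u)-r(v)\}\\
&\ge2\sum_{u\ne v}\varphi_{uv}-2nN(\alpha-1)\\
&\ge\|d\|_1-2nN(\alpha-1).
\end{aligned}$$
The move along $(u,v)$ changes $\|d\|_2^2$ by $2\alpha^2-2\alpha\{d(u)-d(v)\}$. Each pair in $A$ is used with probability $1/N$, and $|A|\le N$. Hence
$$\mathbf E\|x'-y\|_2^2\le\|d\|_2^2-\frac{2\alpha}N\bigl(\|d\|_1-(2n+1)N\alpha\bigr).$$
The claim follows from $D(x')\le\|x'-y\|_2$, $\|d\|_1\ge\|d\|_2=D(x)$, and $(2n+1)N\le n^3$. □

Given a failure probability $\varepsilon\in(0,1)$, put
$$P=\lceil\log_2L\rceil+1,\qquad R=2n^3+2+\bigl\lceil8N\ln(33N^2P/\varepsilon)\bigr\rceil.$$
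Any known upper bound on $L$ can be used in its place.

**Algorithm Exchange2**

Step 0: Set $x:=x_0$ and $\alpha:=2^{P-1}$.

Step 1: [one phase] Perform $8NR$ random $\alpha$-steps.

Step 2: If $\alpha>1$, halve $\alpha$ and return to Step 1.

Step 3: Run Greedy from $x$ with $l(w):=x(w)-R$ $(w\in V)$, and output its result. □

**Theorem 4.4.** *Let $f$ satisfy* (SSQM), *and let $x_0$ and $L$ be given. With probability at least $1-\varepsilon$, Algorithm* Exchange2 *enters Step 3 with $D(x)\le R$ and outputs a minimizer of $f$. It accesses $f$ only through*
$$\mathrm O\bigl(n^4(n+\log\log L+\log(1/\varepsilon))\log L\bigr)$$
*comparisons of function values.*

*Proof.* We use the exponential moment argument of Hajek [4]. Fix a phase and put $\lambda=1/(8N)$. Let $Z=D(x)/\alpha$, and let $Z'$ be its value after one step. Then $|Z'-Z|\le\sqrt2$.

Suppose that $Z\ge2n^3$. Lemma 4.3 and the inequality $Z'-Z\le(Z'^2-Z^2)/(2Z)$ give
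$$\mathbf E[Z'-Z\mid x]\le-\frac1{2N}=-4\lambda.$$
Since $\exp(s)\le1+s+s^2$ for $|s|\le1$, we get $\mathbf E[\exp(\lambda Z')\mid x]\le(1-2\lambda^2)\exp(\lambda Z)$.

If instead $Z<2n^3$, then $\exp(\lambda Z')\le C$, where $C=\exp(\lambda(2n^3+2))$. So in both cases
$$\mathbf E[\exp(\lambda Z')\mid x]\le(1-2\lambda^2)\exp(\lambda Z)+C.$$

Suppose that the phase starts with $Z\le2R$. After its $R/\lambda$ steps,
$$\mathbf E\exp(\lambda Z)\le(1-2\lambda^2)^{R/\lambda}\exp(2\lambda R)+\frac C{2\lambda^2}\le1+32N^2C\le33N^2C.$$
By Markov's inequality and the choice of $R$, the phase ends with $Z>R$ with probability at most $\varepsilon/P$.

The first phase starts with $Z\le\sqrt n\le2R$. If a phase ends with $Z\le R$, the next one starts with $Z\le2R$. Hence, with probability at least $1-\varepsilon$, the last of the $P$ phases ends with $D(x)\le R$. In that event $\{z\mid z\ge l\}$ contains a minimizer, and Step 3 finds one by Proposition 2.2.

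The phases use $\mathrm O(NRP)$ comparisons and Step 3 uses $\mathrm O(n^2R)$. This gives the stated bound. □

## 5 Application to the Resource Allocation Problem

Let $\rho:2^V\to\mathbf Z\cup\{+\infty\}$ be submodular, with $\rho(\emptyset)=0$ and $\rho(V)$ finite. Let $l_0\in\mathbf Z^V$, and let each $h_w:\mathbf Z\to\mathbf R$ be convex. The resource allocation problem under submodular constraints is
$$\text{(RAP)}\quad\left|\ \begin{array}{ll}\text{Minimize}&\sum_{w\in V}h_w(x(w))\\ \text{subject to}&x(S)\le\rho(S)\ (S\subseteq V),\quad x(V)=\rho(V),\quad x\ge l_0,\quad x\in\mathbf Z^V.\end{array}\right.$$
Put $B=\rho(V)-l_0(V)$ and assume $B\ge1$.

The scaling algorithms of Hochbaum [6], Moriguchi–Shioura [8] and Shioura [17] solve (RAP) by repeatedly selecting the cheapest of all activities. They are faster than Exchange1 as centralized methods. An iteration of Exchange1, however, needs only the costs of two activities and feasibility tests for a transfer between them. The next theorem gives the convergence time of this decentralized process.

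**Theorem 5.1.**

(i) *From any feasible solution,* Exchange1 *reaches an optimal solution of* (RAP) *within $N(2+3\ln(nB))$ iterations in expectation. Each iteration uses $\mathrm O(\log B)$ feasibility tests and cost evaluations.*

(ii) *For every $n\ge3$ and $k\ge1$, there are an instance with $L,B=\Theta(2^k)$ and a feasible starting point for which the expected number of iterations is at least $kN/2$.*

*Proof.* (i): The feasible set consists of the integer points of a base polyhedron, so its indicator function $g$ is M-convex [10]. Apply Theorem 3.3 with $G=0$ and $L\le B$.

(ii): Minimize $x(1)^2+x(2)^2+x(3)^2$ subject to $x(V)=0$, $|x(w)|\le2^{k+1}$ for $w\le3$, and $x(w)=0$ for $w>3$. This is an instance of (RAP).

Suppose that the first three coordinates are a permutation of $(2a,-a,-a)$, with $a$ even and nonzero. Exactly two pairs admit an improvement. A line search for either pair gives a point of the same form with $a$ replaced by $-a/2$. Starting from $a=2^k$, at least $k$ such moves are needed, and the expected wait for each is $N/2$. □

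## 6 Concluding Remarks

Two questions remain open.

First, we have not shown that Exchange1 takes a number of iterations polynomial in $n$ and $\log L$ for *every* real-valued M-convex function. Theorem 3.3 removes the dependence on function values for the separable part only. Theorem 4.4 removes it entirely, but requires a common step size.

Second, we do not know whether Step 3 of Exchange2 can be replaced by polynomially many further random steps. Lemma 4.3 gives no information once the distance is a small polynomial in $n$. The simplest case of both questions is random improving exchange on a valuated matroid with arbitrary real values.

## References

[1] A. Frank and É. Tardos, An application of simultaneous Diophantine approximation in combinatorial optimization, Combinatorica 7 (1987) 49–65.

[2] S. Fujishige, Submodular Functions and Optimization, 2nd ed. (Elsevier, Amsterdam, 2005).

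[3] D. Gale, A theorem on flows in networks, Pacific J. Math. 7 (1957) 1073–1082.

[4] B. Hajek, Hitting-time and occupation-time bounds implied by drift analysis with applications, Adv. Appl. Probab. 14 (1982) 502–525.

[5] R. Hemmecke, S. Onn, and R. Weismantel, A polynomial oracle-time algorithm for convex integer minimization, Math. Program. 126 (2011) 97–117.

[6] D. S. Hochbaum, Lower and upper bounds for the allocation problem and other nonlinear optimization problems, Math. Oper. Res. 19 (1994) 390–409.

[7] S. Moriguchi, K. Murota, and A. Shioura, Scaling algorithms for M-convex function minimization, IEICE Trans. Fundamentals E85-A (2002) 922–929.

[8] S. Moriguchi and A. Shioura, On Hochbaum's proximity-scaling algorithm for the general resource allocation problem, Math. Oper. Res. 29 (2004) 394–397.

[9] K. Murota, Convexity and Steinitz's exchange property, Adv. Math. 124 (1996) 272–311.

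[10] K. Murota, Discrete Convex Analysis (SIAM, Philadelphia, 2003).

[11] K. Murota, Multiple exchange property for M♮-concave functions and valuated matroids, Math. Oper. Res. 43 (2018) 781–788.

[12] K. Murota and A. Shioura, Quasi M-convex and L-convex functions: quasiconvexity in discrete optimization, Discrete Appl. Math. 131 (2003) 467–494.

[13] I. Necoara, Yu. Nesterov, and F. Glineur, Random block coordinate descent methods for linearly constrained optimization over networks, J. Optim. Theory Appl. 173 (2017) 227–254.

[14] F. Neumann and I. Wegener, Randomized local search, evolutionary algorithms, and the minimum spanning tree problem, Theoret. Comput. Sci. 378 (2007) 32–40.

[15] T. Oki and A. Shioura, Steepest descent algorithm for M-convex function minimization using long step length, arXiv:2503.01110 (2025).

[16] A. Shioura, Minimization of an M-convex function, Discrete Appl. Math. 84 (1998) 215–220.

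[17] A. Shioura, Fast scaling algorithms for M-convex function minimization with application to the resource allocation problem, Discrete Appl. Math. 134 (2004) 303–316.

[18] A. Tamura, Coordinatewise domain scaling algorithm for M-convex function minimization, Math. Program. 102 (2005) 339–354.
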